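# EFX Orientations of Multigraphs as the Weights Vary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bi-valued symmetric multigraphs with self-loops, in which heavy edges have weight $\alpha$ and light edges have weight $\beta$, with $\alpha\ge\beta>0$. We keep the multigraph fixed and ask for which ratios $\rho=\alpha/\beta$ it has an EFX orientation. The answer need not be monotone in $\rho$, but it is rigid. Existence at a ratio $\rho>1$ implies existence at $1$, at $2$, at $\lfloor\rho\rfloor$, throughout $[\lfloor 2\rho\rfloor/2,\lceil\rho\rceil]$, and at $3$ if $\rho>5$. In general it implies existence at no other ratio. Moreover, a nonempty bounded set is the set of feasible ratios of some multigraph if and only if it is closed under these implications. For a fixed rational target ratio, each implication is realized by a polynomial-time conversion of one orientation into the other.

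## 1 Introduction

An allocation of indivisible goods is *envy-free up to any good* (EFX) if any envy toward an agent disappears when an arbitrary good is removed from that agent's bundle [5]. Christodoulou et al. [6] introduced instances in which the agents are the vertices of a graph, the goods are its edges, and agents value only incident edges. An allocation that gives every edge to one of its endpoints is an *orientation*. EFX orientations need not exist, and deciding whether they do is NP-complete [6].

Hsu [8] studied *bi-valued symmetric multigraphs*, in which both endpoints value a heavy edge at $\alpha$ and a light edge at $\beta$. He showed that an EFX orientation exists unless the heavy edges of some heavy component form a non-trivial odd multitree (NTOM). He also showed that existence is NP-complete to decide for bipartite multigraphs of multiplicity $q\ge2$ with $\alpha>q\beta$. His positive result holds for all weights, while his negative results need $\alpha/\beta$ to be large.

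This suggests a question that seems not to have been asked. Suppose the agents know which goods are the valuable ones, but not how much more valuable they are. *For which ratios $\alpha/\beta$ does a given multigraph have an EFX orientation?*

### 1.1 Our Contribution

We assume $\beta>0$ throughout, and scale so that $\beta=1$ and $\alpha=\rho\ge1$. The *spectrum* $\operatorname{Spec}(G)$ of a multigraph $G$ with heavy and light edges is the set of ratios $\rho$ at which $G$ has an EFX orientation.

One might expect the spectrum to be an interval. It need not be. Take a path on four vertices with one heavy edge in the middle and four parallel light edges on each side. Afshinmehr et al. [2] observed that it has no EFX orientation when $\rho$ is slightly above $2$, and one can check that its spectrum is $[1,2]\cup[3,\infty)$.

One might then expect arbitrary rational endpoints, since a single orientation can have them. Let two vertices, each with a light self-loop, share $r$ heavy and $p$ light edges. Giving the heavy edges to one vertex and the light edges to the other is EFX exactly when $|r\rho-p|\le1$. We show that this expectation is also wrong.

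Put $F(1)=\{1\}$, and for $\rho>1$ put

$$F(\rho)=\{1,2,\lfloor\rho\rfloor\}\ \cup\ \Big[\tfrac{\lfloor2\rho\rfloor}{2},\lceil\rho\rceil\Big]\ \cup\ \begin{cases}\{3\}&\text{if }\rho>5,\\ \emptyset&\text{otherwise.}\end{cases}$$

A set $S\subseteq[1,\infty)$ is *$F$-closed* if $F(\rho)\subseteq S$ for every $\rho\in S$.

**Theorem 1.** *Every nonempty bounded $F$-closed set is the spectrum of a disjoint union of multitrees with light self-loops.*

**Theorem 2.** *Let $G$ be a bi-valued symmetric multigraph, possibly with self-loops. If $G$ has an EFX orientation at ratio $\rho$, then it has one at every ratio $\tau\in F(\rho)$. For fixed rational $\tau$, the second orientation can be computed from the first in polynomial time.*

Each set $F(\rho)$ is bounded and $F$-closed, so the two theorems match.

**Corollary 3.** *EFX orientability at $\rho$ implies EFX orientability at $\tau$ for all such multigraphs if and only if $\tau\in F(\rho)$. A nonempty bounded set is a spectrum if and only if it is $F$-closed.*

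In particular:

- Rounding $\alpha$ up or down to a multiple of $\beta$ never destroys EFX orientability.
- Among ratios above $1$, the ratio $2$ is the easiest for every multigraph at once.
- Every maximal interval of a spectrum starts at a multiple of $1/2$ and, if bounded, ends at an integer. Odd multiples of $1/2$ do occur.
- Orientability at a ratio above $5$ forces orientability at $3$, but no ratio outside $(3,5)$ forces it at $4$.

### 1.2 Related Work

The closest work is [8]. Theorem 2 applies to all multigraphs of that model with $\beta>0$, including those that contain NTOMs. Zeng and Mehta [11] and Zeng [12] study simple graphs that have EFX orientations for *all* valuations. The complexity of EFX orientation under structural restrictions is studied in [2, 4, 7, 9]. EFX allocations that need not be orientations exist on all multigraphs with cancelable valuations [1]. We know of no earlier result that transfers EFX orientability between different weights.

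Our proofs build on three known ideas. A vertex with utility at least $\alpha$ can tolerate an uneven split with a neighbour, which is the idea behind Hsu's extension lemma [8]. Bundles can be passed backward along a path of envy, as in [10] and, for multigraphs, in [1]. Self-loops at both ends of a heavy edge obstruct EFX, as in Observation 2 of [8].

### 1.3 Organization

Section 2 fixes notation. Section 3 proves Theorem 1 and Section 4 proves Theorem 2. Section 5 relates the results to the threshold $\alpha>q\beta$ and states an open problem.

## 2 Preliminaries

### 2.1 The Multigraph Model

Every edge of $G$ is heavy or light. At ratio $\rho$, the weight $w_\rho(X)$ of an edge set $X$ counts $\rho$ for each heavy edge and $1$ for each light edge. We omit the subscript when the ratio is clear. For vertices $i\ne j$, the *pair* $E_{ij}$ is the set of edges joining them, and $i,j$ are its *ends*. The *multiplicity* of $G$ is the largest size of a pair. A *multitree* is a multigraph that becomes a tree when each nonempty pair is replaced by one edge.

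### 2.2 Fair Orientations

An orientation $\pi$ gives each edge to one of its endpoints. Vertex $i$ *owns* its bundle $\pi_i$ and has utility $u_i=w(\pi_i)$. Its *share* of $E_{ij}$ is $\pi_i\cap E_{ij}$.

Vertex $i$ *envies* $j$ if $u_i<w(\pi_j\cap E_{ij})$. It *strongly envies* $j$ if $u_i<w(X)$, where $X=(\pi_j\setminus\{e\})\cap E_{ij}$ for some $e\in\pi_j$. We call $X$ a *witness*. As in [8], the removed edge $e$ may be worthless to $i$. An orientation is EFX if it has no strong envy.

Two facts follow from the definitions. The first is Lemma 2.10 of [2].

- **(E1)** If $i$ envies $j$ but not strongly, then $\pi_j\subseteq E_{ij}$. Hence nobody else envies $j$, and $u_j>u_i$.
- **(E2)** If $i$ strongly envies $j$, then $u_j>u_i+1$.

In particular, a vertex with a self-loop is unenvied in every EFX orientation. We use one external result, which shows that every spectrum contains $1$.

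**Theorem 4** ([8], using [3])**.** *If all edges of a multigraph have the same positive weight, then it has an EFX orientation, and one can be found in polynomial time.*

## 3 Multigraphs with a Prescribed Spectrum

The spectrum of a disjoint union is the intersection of the spectra. It therefore suffices to build one multigraph for each gap in the desired set. In this section $\rho>1$ and all self-loops are light.

A *supplier* is a multigraph $D$ with vertices $o\neq z$ such that the only edges at $o$ are one self-loop and a heavy edge $oz$. Let $Y(D)$ be the set of ratios $\rho>1$ at which $D$ has an EFX orientation that gives $oz$ to $o$. In such an orientation $u_z\ge\rho$. We use two families of suppliers.

- $D_1(a,b)$, for integers $2\le a<b\le2a-1$. The vertex $z$ is joined to a leaf $r$ by a heavy edge, and to a vertex $p$ by $b$ light edges. The vertex $p$ has $2a-b$ self-loops.
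- $D_2(M,t)$, for positive integers $M,t$. The vertex $z$ has one self-loop. For $s=1,\dots,t$, a vertex $p_s$ is joined to $z$ by $M$ light edges, and to a vertex $r_s$ by a heavy edge. Each $r_s$ has one self-loop.

**Lemma 5.** *We have*
$$Y(D_1(a,b))=(1,a]\cup[b,\infty),\qquad Y(D_2(2,t))=[2,2t+1],\qquad Y(D_2(4,1))=(1,2]\cup[4,5].$$

*Proof.* We consider orientations in which $o$ owns $oz$, starting with $D_1(a,b)$. If $z$ owns $zr$, then $r$ envies $z$, so EFX forces $z$ to own nothing else. The resulting orientation is EFX exactly when $\rho\ge b$.

If $r$ owns $zr$, then $z$ must own $x\ge\rho$ light edges, and $u_p=2a-x$. EFX requires $2a-x\ge x-1$, so $\rho\le x\le a$. Conversely, if $\rho\le a$, then taking $x=a$ leaves no envy.

In $D_2(M,t)$, the condition $u_z\ge\rho$ gives $\rho\le Mt+1$. There are two options for each $s$. If $p_s$ owns $p_sr_s$, then $r_s$ envies it, so $z$ owns all $M$ light edges and we need $\rho\ge M$. Otherwise $p_s$ must own at least $\rho$ light edges. Choosing the first option for all $s$ is EFX when $M\le\rho\le Mt+1$.

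It remains to consider $\rho<M$, where the second option is forced. If $M=2$, it leaves $u_z=1<\rho$. If $M=4$, $t=1$ and $\rho>2$, then $p_1$ and $z$ would each need three of five light edges. If $M=4$ and $\rho\le2$, splitting the four parallel edges equally leaves no envy. ∎

Suppose a larger multigraph is attached to a supplier $D$ at $o$ only. If one of its EFX orientations gives $oz$ to $o$, then the restriction to $D$ is EFX, so $\rho\in Y(D)$.

**Lemma 6.** *Obtain $D^+$ from a supplier $D$ by adding a vertex $o'$ with a self-loop and a heavy edge $oo'$. Then $\operatorname{Spec}(D^+)=\{1\}\cup Y(D)$.*

*Proof.* If $o$ does not own $oz$, then one of $o,o'$ has utility $1$ and strongly envies the other. Hence orientability implies $\rho\in Y(D)$. Conversely, an orientation showing $\rho\in Y(D)$ remains EFX when $oo'$ is given to $o'$. ∎

The next construction produces half-integer endpoints. For an integer $k\ge2$, let $D=D_1(k,k+1)$ and $T=\infty$. For $k=1$, let $D=D_2(2,t)$ and $T=2t+1$. Obtain $H_k$ by attaching to $D$ a path $o,j,i,y$ with

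- three heavy edges between $o$ and $j$;
- $2k+1$ light edges between $j$ and $i$;
- three heavy edges between $i$ and $y$, and a self-loop at $y$.

**Lemma 7.** *A ratio $\rho\le T$ lies in $\operatorname{Spec}(H_k)$ if and only if $\rho\notin(k,k+\frac12)$.*

*Proof.* Suppose there is an EFX orientation at some $\rho\in(k,k+\frac12)$. Since $\rho\notin Y(D)$, the vertex $o$ does not own $oz$. So each of $o$ and $y$ owns only a self-loop outside its three heavy edges on the path.

If $i$ owns at least two heavy edges, then $y$ envies $i$, and EFX forces $\pi_i$ to consist of exactly two heavy edges. Otherwise $y$ owns at least two heavy edges and is unenvied. As $2k+1<3\rho$, the vertex $i$ then owns one heavy edge and at least $k+1$ light edges.

The same two cases apply to $j$. Since $i$ and $j$ divide $2k+1$ light edges, they are in different cases. So one has utility $2\rho<2k+1$, while the other owns all $2k+1$ light edges and a heavy edge. This is strong envy, a contradiction.

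For the remaining ratios we give EFX orientations.

- $1<\rho\le k$. Orient $D$ so that it is EFX and $o$ owns $oz$. On the path, give two heavy edges to each of $o,y$ and one to each of $i,j$. Give $k$ light edges to $i$ and $k+1$ to $j$.
- $k+1\le\rho\le T$. Orient $D$ in the same way. On the path, give two heavy edges to each of $i,j$ and one to each of $o,y$. Give all the light edges to $j$.
- $k+\frac12\le\rho<k+1$. On the path, give two heavy edges to each of $o,i$ and one to each of $j,y$. Give all the light edges to $j$. In $D$, give $oz$ to $z$. If $k\ge2$, give $zr$ to $r$ and exactly $k$ light edges to $z$. If $k=1$, give each $r_s$ its heavy edge and each $p_s$ both of its light edges.

In each case, the only possible envy along the path is from $y$ to $i$, and it is not strong. In the last case there is no envy inside $D$. ∎

*Proof of Theorem 1.* Let $S$ be nonempty, bounded and $F$-closed. Then $1\in S$, and $S$ has a largest element $N$, which is an integer. For each integer $k$, the set $S\cap(k,k+1)$ is empty, or $[k+\frac12,k+1)$, or $(k,k+1)$. In the last two cases $k,k+1\in S$. An integer $k<N$ that is missing from $S$ satisfies $k\ge3$, and $k=3$ is possible only if $N\le5$.

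Hence $[1,N]\setminus S$ is a finite union of intervals from the following table. By Lemmas 5–7, the multigraph on the right omits exactly that interval from $[1,N]$, provided $2t+1\ge N$.

| Gap | Multigraph |
|---|---|
| $(k,k+\frac12)$, $k\ge1$ | $H_k$ |
| $(1,2)$ | $D_2(2,t)^+$ |
| $(k,k+1)$, $k\ge2$ | $D_1(k,k+1)^+$ |
| $(2,4)$, when $N\le5$ | $D_2(4,1)^+$ |
| $(k-1,k+1)$, $k\ge4$ | $D_1(k-1,k+1)^+$ |

Take the disjoint union of the required multigraphs, and add a heavy edge with $N$ self-loops at each end. This last component has spectrum $[1,N]$, so the union has spectrum $S$. ∎

## 4 Changing the Ratio

Fix a target ratio $\tau>1$ and put $c=\lceil\tau\rceil$. Unless stated otherwise, weights and envy refer to $\tau$.

A pair is *big* if it can be split into two parts of weight at least $\tau$, and *small* otherwise. A small pair has either one heavy edge and at most $c-1$ light edges, or no heavy edge and at most $2c-1$ light edges. Therefore:

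**(P)** A small pair weighs at most $2\tau$, unless it consists of $2c-1$ light edges and $2\tau<2c-1$.

A pair is *skew* if it has an odd number $h\ge3$ of heavy edges and $\ell<\tau$ light edges. Skew pairs are big. In an orientation, the end that owns more of the heavy edges is the *majority end*, and the other is the *minority end*. The majority end never envies the minority end.

A vertex is *frozen* if it is the majority end of a skew pair, it owns nothing outside that pair, and every other pair at it weighs at most $2\tau$. A frozen vertex envies nobody.

### 4.1 Technical Lemmas

Our approach has three steps. We first set aside the big pairs and identify a set $R$ containing the vertices that the change of ratio may harm. We then remove all envy directed into $R$ from outside (Lemma 9). Finally, we remove the strong envy felt by $R$, enlarging $R$ as needed (Lemma 8).

Vertices not in $R$ are *outsiders*. A vertex $v\in R$ is *guarded* if $\tau$ is an integer, $u_v=\tau-1$, and each heavy edge incident to $v$ is the entire bundle of an outsider. Guarded vertices are needed only for the implication with $\tau=3$.

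**Lemma 8.** *Suppose an orientation $\pi$ of $G$ and a vertex set $R$ satisfy the following.*

- *(R1) No outsider strongly envies any vertex, and no outsider envies a vertex of $R$.*
- *(R2) Every vertex of $R$ has utility at least $\tau$ or is guarded.*
- *(R3) If $i\in R$ is the minority end of a skew pair $E_{ij}$ with $\ell$ light edges, then $w(\pi_i\setminus E_{ij})+\ell\ge\tau$ or $j$ is frozen.*

*Then $G$ has an EFX orientation.*

*Proof.* If $\pi$ is not EFX, then some $i\in R$ strongly envies a vertex $j$. We describe a move that preserves (R1)–(R3), and then show that the moves terminate. Let $S=\pi_j\cap E_{ij}$. By (R2) and (E2),

$$w(S)\ge\tau\qquad\text{and}\qquad u_j-1\ge\tau. \tag{1}$$

When $i$ is guarded, this uses the fact that all weights are integers.

Let $i$ own $h_i$ heavy edges of $E_{ij}$. We claim that if $S$ has no light edge, then $|S|\ge h_i+2$. Otherwise $|S|=h_i+1$. Since $i$ owns all $\ell$ light edges of the pair and envies $j$, we have $w(\pi_i\setminus E_{ij})+\ell<\tau$. If $h_i=0$, then $i$ is guarded. If $h_i\ge1$, then the pair is skew and $j$ is frozen by (R3). In both cases $\pi_j=S$, so the envy is not strong. This proves the claim.

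*Ordinary moves.* Choose $e\in S$, light if possible. The ordinary move gives $e$ to $i$ and adds $j$ to $R$. By (1) and the claim, $j$ keeps a nonempty share of $E_{ij}$ and utility at least $\tau$. If $E_{ij}$ is skew, then $j$ remains its majority end. So (R3) can fail only at a skew pair $E_{jy}$ with $y\ne i$ and minority end $j$. If it does not fail, we make the ordinary move.

*Exceptional moves.* Suppose (R3) would fail at $E_{jy}$. Then $y$ is not frozen, and $\pi_j\setminus(E_{jy}\cup\{e\})$ weighs less than $\tau$. It follows that $S$ consists of exactly $c$ light edges and that $\pi_j\setminus E_{jy}=S$. By (1), $j$ has a nonempty share of $E_{jy}$. Also $u_i<c$. We make the first applicable move below.

(a) *The pair $E_{ij}$ weighs more than $2\tau$.* Then $i$ has a share of weight more than $2\tau-c>0$. As $u_i<c$, the ratio $\tau$ is not an integer. Hence $\tau\le u_i<c$, so $\pi_i$ is a single heavy edge, and it lies in $E_{ij}$. Exchange this edge with $S$, and add $j$ to $R$. Both $i$ and $j$ now own weight at least $\tau$ in a pair that is not skew.

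(b) *Some pair $E_{jz}$ with $z\notin\{i,y\}$ weighs more than $2\tau$.* All of it belongs to $z$. Give $e$ to $i$, give one edge of $E_{jz}$ to $j$, and add $j,z$ to $R$. Now $j$ owns at least $c$ edges outside any one skew pair. The vertex $z$ keeps weight more than $\tau$ in $E_{jz}$, and is its majority end if it is skew.

(c) *Otherwise.* Give $S$ to $i$. Redistribute $E_{jy}$ so that $j$ owns exactly $(h+1)/2$ of its $h$ heavy edges and $y$ owns the rest of the pair. Add $j,y$ to $R$. Now $j$ is frozen, and $y$ owns a heavy edge of $E_{jy}$.

In every move, a frozen vertex stays frozen. An outsider that owns a single edge is never involved, so a guarded vertex stays guarded or reaches utility $\tau$. Together with the remarks in each case, this shows that (R2) and (R3) are preserved.

For (R1), note that every changed pair has both ends in the new set $R$. The remaining outsiders therefore keep their bundles and face the same shares. Each vertex added to $R$ had a nonempty share of a pair with both ends in the new $R$. By (E1), no remaining outsider envies it.

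*Termination.* The *imbalance* of a pair is the absolute difference between the numbers of its heavy edges owned by its two ends. Consider the tuple

$$\Big(\#\text{frozen vertices},\ \ \#\text{nonempty shares},\ \ -\text{total imbalance},\ \ -\sum_v u_v^2\Big).$$

Move (c) increases the first entry, and no other move decreases either of the first two. Move (b) increases the second entry. An ordinary move of a heavy edge increases the third. Move (a) and an ordinary move of a light edge preserve the third entry and transfer a positive weight of at most $1$ from $j$ to $i$. By (E2), they increase the fourth entry. So the tuple increases lexicographically, and the process ends in an EFX orientation. ∎

For fixed rational $\tau$, each entry of the tuple takes polynomially many values, so this process runs in polynomial time.

In the next lemma, $\mathcal A$ is a set of pairs and $\sigma$ is an orientation of the multigraph $G-\mathcal A$ obtained by deleting their edges. For $i\in R$, let $\sigma_i^*$ be what remains of $\sigma_i$ after deleting every share that an outsider envies.

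**Lemma 9.** *Let $\mathcal A$ consist of all big pairs, except possibly some skew ones. Let $R$ contain all ends of pairs in $\mathcal A$ and no end of any other big pair. Suppose $\sigma$ satisfies the following.*

- *(C1) No outsider strongly envies another outsider.*
- *(C2) If $i\in R$ is not an end of a pair in $\mathcal A$, then $w(\sigma_i^*)\ge\tau$, or $i$ is guarded and $\sigma_i^*=\sigma_i$.*
- *(C3) Each skew pair in $\mathcal A$, with $\ell$ light edges, has an end $s$ such that*
  - *(i) $s$ is an end of another pair in $\mathcal A$; or*
  - *(ii) $w(\sigma_s^*)+\ell\ge\tau$; or*
  - *(iii) $\sigma_s^*=\emptyset$ and every small pair at $s$ weighs at most $2\tau$.*

*Then $G$ has an EFX orientation.*

*Proof.* Suppose some outsider envies a vertex of $R$. Trace envy backward from it to obtain outsiders $x_0,\dots,x_t$ such that each envies the next, $x_t$ envies a vertex of $R$, and no outsider envies $x_0$. This is possible because utilities increase along the sequence, by (C1) and (E1). For $m\ge1$, the bundle of $x_m$ lies in $E_{x_{m-1}x_m}$.

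Reverse all edges between consecutive vertices of the sequence. Also let each $x_m$ take every share that it envied from a vertex of $R$. Each $x_m$ now owns a share that it used to envy, so its utility has increased. In every changed pair at $x_m$, the other end now owns a subset of the old bundle of $x_m$, so $x_m$ does not envy it.

Thus any envy now felt by an outsider concerns an unchanged pair and was present before. It is not directed at any $x_m$, since no outsider envied $x_0$ and only $x_{m-1}$ envied $x_m$. So (C1) still holds, the sets $\sigma_i^*$ are unchanged, and outsiders have fewer envy relations.

One correction may be needed. Suppose the old bundle of some $x_m$ was a heavy edge $g$ incident to a guarded vertex $v$. Then $m=0$, and $x_0$ now owns a share of weight more than $\tau$ that no outsider envies. Give $g$ to $v$ and add $x_0$ to $R$, so that both satisfy (C2). The vertex $x_0$ lies on no skew pair, since otherwise it would have strongly envied the outsider at the other end. So all hypotheses continue to hold.

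Repeat this step until no outsider envies a vertex of $R$. Then $\sigma_i=\sigma_i^*$ for all $i\in R$.

Now orient $\mathcal A$. Split each non-skew pair into two shares of weight at least $\tau$. Split each skew pair into $(h+1)/2$ heavy edges and the rest, so that again both shares weigh at least $\tau$. Make $s$ the minority end if (i) or (ii) holds. Otherwise make $s$ the majority end, so that it is frozen. Conditions (R1)–(R3) now hold, and Lemma 8 applies. ∎

### 4.2 Proof of Theorem 2

We apply Lemma 9 twice, first to nearby ratios and then to the ratios $2$ and $3$.

Let $\pi$ be EFX at $\rho$, and suppose that $i$ strongly envies $j$ at $\tau$, with witness $X$. Write

$$f(t)=w_t(\pi_i)-w_t(X)=\lambda t+\mu.$$

Here $\lambda$ is the number of heavy edges in $\pi_i$ minus the number in $X$, and $\mu$ is the same difference for light edges. We have

$$f(\rho)\ge0>f(\tau). \tag{2}$$

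**Lemma 10.** *Let $\rho\in\operatorname{Spec}(G)$ be a non-integer, and let $k=\lfloor\rho\rfloor$. If $\tau>1$, and $\tau=k$ or $\lfloor2\rho\rfloor/2\le\tau\le k+1$, then $\tau\in\operatorname{Spec}(G)$.*

*Proof.* Let $\pi$ be EFX at $\rho$, and suppose $i$ strongly envies $j$ at $\tau$. By (2), $f$ has a zero in $(k,k+1)$, so $|\lambda|\ge2$.

We first show that $E_{ij}$ is big. Otherwise $X$ has at most one heavy edge, so $\lambda\ge2$ and $w(X)>w(\pi_i)\ge2\tau$. By (P), $X$ consists of $2c-1$ light edges and $2\tau<2c-1$. Hence $k<\tau<k+\frac12$, which forces $\rho<k+\frac12$. Since $w(\pi_i)<2k+1$, the bundle $\pi_i$ is exactly two heavy edges. Then $f(\rho)=2\rho-(2k+1)<0$, contradicting (2).

Next, if $E_{ij}$ is skew, then $X$ has fewer than $\tau$ light edges, so $\lambda\ge2$ would give $f(\tau)>0$. In this case, therefore,

$$\lambda\le-2\qquad\text{and}\qquad\mu\ge|\lambda|\rho>2k. \tag{3}$$

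Let $\mathcal A$ consist of all big pairs, except those skew pairs that share no end with another big pair and carry no strong envy at $\tau$. Let $R$ be the set of ends of pairs in $\mathcal A$, and let $\sigma$ be the restriction of $\pi$ to $G-\mathcal A$. All strong envy in $\pi$ is across pairs of $\mathcal A$, so (C1) holds. Condition (C2) is vacuous.

For (C3), consider a skew pair in $\mathcal A$ for which (i) fails. One end $i$ strongly envies the other, and all other pairs at $i$ are small. By (3), $\pi_i$ has at least $2k+1$ light edges, so $w(\sigma_i)+\ell\ge\tau$. If no outsider envies $i$, then (ii) holds.

Suppose instead that an outsider $x$ envies $i$. The pair $E_{xi}$ is small, so this envy is not strong in $\pi$. Thus $\pi_i\subseteq E_{xi}$ and $\sigma_i^*=\emptyset$. Moreover $\mu\le2c-1\le2k+1$, so (3) gives $\mu=2k+1$ and $\lambda=-2$. Now $f(\tau)<0$ means $2\tau>2k+1\ge2c-1$. By (P), every small pair weighs at most $2\tau$, so (iii) holds. Lemma 9 completes the proof. ∎

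**Lemma 11.** *Let $\rho\in\operatorname{Spec}(G)$. If $\rho>2$, then $2\in\operatorname{Spec}(G)$. If $\rho>5$, then $3\in\operatorname{Spec}(G)$.*

*Proof.* Let $\tau\in\{2,3\}$ be the target, and let $\pi$ be EFX at $\rho$. Let $\mathcal A$ be the set of all big pairs, $B$ the set of their ends, and $\sigma$ the restriction of $\pi$ to $G-\mathcal A$. Small pairs weigh at most $2\tau-1$. Since $\rho>\tau$, (2) gives the following.

**(∗)** If $i\notin B$ strongly envies a vertex in $\sigma$, then $\sigma_i$ has more heavy edges than any witness. In particular, $u_i\ge\tau$.

We modify $\sigma$ in three steps. Steps 1 and 3 are used only when $\tau=3$.

*Step 1.* Call a vertex *doubly envied* if its bundle consists of two shares of weight $4$, both envied by vertices outside $B$. By (∗), the bundle of each of these enviers is a single heavy edge. That edge lies outside the pair concerned, since the pair weighs at most $5$.

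Simultaneously for all doubly envied vertices, give one of the two shares to its envier, and *mark* that envier. Call the result $\sigma'$, with $\sigma'=\sigma$ if $\tau=2$. A doubly envied vertex now has utility $4$. A marked vertex owns a heavy edge and one or more shares of weight $4$, each facing a vertex of utility $4$.

*Step 2.* Whenever a vertex $i\notin B$ with $u_i\ge\tau$ strongly envies a vertex $v$ in $\sigma'$, move edges of total weight exactly $\tau$ from the envied share to $i$. Make all these moves simultaneously. Call $i$ a *taker* and $v$ a *donor*.

In $\sigma'$, takers have utility at most $2\tau-2$, and donors have utility at least $\tau+2$ by (E2). So no vertex is both. No vertex changed in Step 1 is a donor.

Let $R$ consist of $B$, the marked vertices, the takers and the donors. We claim:

**(∗∗)** In $\sigma'$, an outsider can strongly envy only a marked vertex.

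Indeed, an outsider that strongly envies someone has utility less than $\tau$, since it is not a taker. It was therefore unchanged in Step 1. An unmarked vertex gained nothing in Step 1, so strong envy toward it would contradict (∗).

By (∗∗), condition (C1) holds. By (∗∗) and (E1), no outsider envies a donor, because every donor has a nonempty share facing a taker.

We turn to (C2). A taker owns weight at least $\tau$ in a pair with both ends in $R$. A marked vertex owns an unenvied share of weight $4$. A donor $v$ keeps weight at least $1$ in each share from which it donates, and weight at least $2$ in total if it donates only once. This proves (C2) for $\tau=2$.

Let $\tau=3$, and call a donor *lean* if it keeps weight exactly $2$. A lean donor $v$ cannot have two takers, since it would have been doubly envied. So it has one taker and $w(\sigma_v)=5$. By (E2), the taker had utility $3$, so it was unchanged in Step 1. By (∗), the witness consists of at least four light edges. Hence $\sigma_v$ consists of five light edges.

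*Step 3.* Let $v\notin B$ be lean. At ratio $\rho$, its utility in $\pi$ is $5<\rho$. So each heavy edge $g$ incident to $v$ is the entire bundle, in $\pi$, of its other endpoint $z$. The vertex $z$ is neither doubly envied nor a donor, so it still owns $g$. It lies on no skew pair, since otherwise it would strongly envy the other end at $\rho$.

Whenever such a $z$ belongs to $R$, give $g$ to $v$. This does not harm (C2) for $z$, which is in $B$, is marked, or is a taker. Afterward $v$ has utility at least $3$ or is guarded. Thus (C2) holds.

Finally we check (C3). Let $E_{ij}$ be a skew pair for which (i) fails, and let $j$ be its majority end in $\pi$. Vertices of $B$ gain nothing in the three steps, so if $\sigma_j=\emptyset$, then (iii) holds for $j$. Otherwise $i$ does not envy $j$ in $\pi$ at $\rho$, by (E1). Hence

$$w_\rho(\sigma_i)+\ell\ge\rho,\qquad\text{and so}\qquad w_\tau(\sigma_i)+\ell\ge\tau.$$

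If $i$ is a donor, then no outsider envies it, and it keeps weight at least $\tau$ unless it is lean. If it is lean, then $5+\ell\ge\rho>5$, so $2+\ell\ge3$. Either way, (ii) holds.

If $i$ is not a donor, then it owns either $\sigma_i$ or a share of weight $4$. So (ii) holds unless an outsider envies $i$. In that case (∗∗) and (E1) show that the envied share is the entire bundle of $i$, so (iii) holds. Lemma 9 completes the proof. ∎

*Proof of Theorem 2.* Let $\tau\in F(\rho)$ with $\tau\ne\rho$. If $\tau=1$, apply Theorem 4. If $\rho$ is not an integer, Lemma 10 covers $\lfloor\rho\rfloor$ and $[\lfloor2\rho\rfloor/2,\lceil\rho\rceil]$. This includes $\tau=2$ when $1<\rho<2$. Lemma 11 covers the remaining cases. All the constructions run in polynomial time for fixed rational $\tau$. ∎

## 5 Discussion

We have determined which ratios force which others, and which bounded sets are spectra. If $S$ is a spectrum and $N\ge1$ is an integer, then $S\cap[1,N]$ is again $F$-closed. So this also describes every spectrum on every bounded range.

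The threshold $\alpha>q\beta$ of [8] has a natural meaning in this picture.

**Observation 12.** *If $G$ has multiplicity $q\ge1$, then $\operatorname{Spec}(G)\cap[q,\infty)$ is empty, or $[q,N]$ for an integer $N$, or $[q,\infty)$.*

*Proof.* Let $q\le\tau<\rho$. Then (2) would require $\lambda\ge1$, which gives $f(\tau)\ge\tau-q\ge0$. So an orientation that is EFX at $\rho$ is also EFX at $\tau$. By Theorem 2, a finite right endpoint is an integer and is attained. ∎

Thus simple graphs have interval spectra. All non-monotone behaviour lies in the range $\alpha\le q\beta$, which is the range singled out by the open problem in [8].

We have not fully characterized unbounded spectra. The proof of Theorem 1, without its last component, realizes every $F$-closed set that contains $[1,2]$ and a ray $[N,\infty)$. However, our multigraphs with a gap inside $(1,2)$ use $D_2(2,t)$, and we have shown them to be orientable only up to ratio $2t+1$. A positive answer to the following question would complete the characterization.

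**Problem 1.** *Does every unbounded spectrum contain $[1,2]$?*
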